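# CONSTRAINED MARKOV DECISION PROCESSES WITH TOTAL COST CRITERIA: HITTING PROBABILITIES AND THE LIMITS OF MIXED POLICIES

Claude

*Autonomous unpublished manuscript*

**Abstract**

In an absorbing Markov decision process, mixed stationary-deterministic policies reproduce every occupation measure. We ask whether they can also keep down the probabilities of ever hitting given sets of state-action pairs.

For arbitrary families of sets, they cannot improve on the union bound. There are finite models of horizon $T$ in which every mixed Markov policy loses a factor arbitrarily close to $T$. There are also models with $O(p^{-2}\ln(1/p))$ sets in which one policy hits each set with probability at most $p$, while every mixed Markov policy hits on average 99% of the sets.

For a single set we find the exact price. Assume a countable state space, compact action sets and continuous transitions. If a policy in an absorbing model hits an open set with probability $p$, then some mixed stationary-deterministic policy with the same occupation measure hits it with probability at most $p\ln(e/p)$. This is best possible for every $p$. Four times this bound can be achieved simultaneously on any nested family of open sets.

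**Keywords:** constrained Markov decision processes, total cost, occupation measure, mixed policies, chance constraints, lower bounds.

## 1 Introduction

Altman [1] studied constrained Markov decision processes (MDPs) in which all costs are accumulated until one common set $\mathcal M$ is reached. For absorbing MDPs, he showed that two classes of policies are complete, in the sense that they achieve all occupation measures. These are the stationary policies and the mixed stationary-deterministic policies. The finite case goes back to Kallenberg [7]. Splitting into deterministic policies was developed further by Feinberg and Rothblum [6], Piunovskiy and Zhang [13], and Dufour and Prieto-Rumeau [4].

This paper examines how far completeness extends to constraints that have their own stopping sets. The basic example is the probability of ever hitting a set $B$, such as a buffer overflow, after which the system keeps running. This probability is not determined by the occupation measure.

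Two approaches to such constraints are standard. The first bounds the probability by the expected number of visits to $B$; see Ono et al. [12]. This is the union bound, and over a horizon $T$ it loses a factor of at most $T$. The second adds memory. Schmid et al. [16] use one bit for one set, and Etessami et al. [5] treat several sets with exponential memory.

Memory is known to be necessary for exact feasibility. For reachability constraints, Randour, Raskin and Sankur [15] proved an exponential lower bound for general families and a linear one for nested families. Winkler and Weininger [17] proved an exponential bound for disjunctions of safety objectives in games. These results leave open how much is lost without memory. In particular, they do not decide whether a suitable mixed policy keeps every rare event rare.

We first show that it need not (Theorem 3.1). The factor $T$ is optimal, even when the transitions are uncontrolled and the occupation measure does not have to be preserved. For fixed $T$ and fixed accuracy, this remains true for controllers with exponentially many memory states in the number of sets. Moreover, arbitrarily small hitting probabilities can be forced up to nearly one. The construction uses a quotient of the noisy discrete cube together with hypercontractivity. This device is borrowed from Khot and Vishnoi [9] and Khot and Naor [8], who used it for integrality gaps and metric embeddings.

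We then show that the situation is different for one set, and for nested sets. Let

$$\Psi(p)=p\ln(e/p),\qquad \Psi(0)=0 .$$

For one open set in an absorbing MDP, a mixed stationary-deterministic policy can retain the entire occupation measure while raising the hitting probability from $p$ to at most $\Psi(p)$. For a nested family of open sets, $4\Psi(p)$ can be achieved for all members at once (Theorem 5.1). These bounds depend neither on the size of the model nor on its lifetime.

The proof subtracts deterministic policies one at a time, in the spirit of the splitting algorithm of [6]. The new ingredient is an invariant that controls the hitting probability of each policy subtracted. The function $\Psi$ is familiar from sharp maximal inequalities for martingales; see Blackwell and Dubins [2].

Lastly, we prove that $\Psi$ cannot be lowered, and we find the exact trade-off when costs may increase by a given factor (Theorem 6.1). The same example separates the two complete classes of [1]: the stationary policy with the given occupation measure can have hitting probability arbitrarily close to one.

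## 2 The model

We follow the notation of [1]. The countable state space is a disjoint union $\mathbf X=\mathbf X'\cup\mathcal M$, and the process stops on entering $\mathcal M$. Each action set $\mathsf A(x)$ is a compact metric space, and the transition probabilities $\mathcal P_{xay}$ are continuous in $a$. An initial distribution $\beta$ on $\mathbf X'$ is fixed.

The set $\mathcal K'=\{(x,a):x\in\mathbf X',\,a\in\mathsf A(x)\}$ carries the topology of a disjoint union. Every subset defined by the state alone is thus open. If the action sets are finite, all subsets are open.

We write $U_D$ for the compact metrizable space of stationary deterministic policies. A probability $q$ on $U_D$ defines a mixed policy $\hat q$, which draws $g$ from $q$ once and then follows $g$. The class of these policies is denoted by $\mathcal U$. Mixtures of other policies are defined in the same way.

For a policy $u$ and a Borel set $B\subset\mathcal K'$, define the occupation measure and the hitting probability by

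$$f(u;B)=\sum_{t\ge1}P^u_\beta\big((X_t,A_t)\in B\big),\qquad H(u,B)=P^u_\beta\big((X_t,A_t)\in B\text{ for some }t\big).$$

The total cost for an immediate cost $c\ge0$ is $C(u)=\int c\,df(u)$.

For a measure $\rho$ on $\mathcal K'$, put $\rho(x)=\rho(\{x\}\times\mathsf A(x))$ and $\rho\mathcal P(x)=\int\rho(d\kappa)\mathcal P_{\kappa x}$. We call $\rho$ a *flow with source $\nu$* if

$$\rho(x)=\nu(x)+\rho\mathcal P(x)<\infty,\qquad x\in\mathbf X'. \tag{1}$$

A policy $u$ is *transient* if $f(u;x)<\infty$ for all $x\in\mathbf X'$. In that case $f(u)$ is a flow with source $\beta$. The MDP is *absorbing* if $f(u;\mathcal K')<\infty$ for every $u$.

By a *finite absorbing model* we mean one that has finitely many states and actions and is absorbing from every initial state. In such a model, every $f(u)$ is a convex combination of the measures $f(g)$, $g\in U_D$; see [7] and [1, Theorem 5.2].

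A model has *horizon $T$* if it always stops after at most $T$ decisions. If $f(\hat q)=f(u)$ in such a model, then

$$H(\hat q,B)\le f(u;B)\le T\,H(u,B)\qquad\text{for every }B. \tag{2}$$

**Definition 2.1** *(Policies with $L$ rules)*
A policy has $L$ rules if there are decision rules $v_t(\cdot\,|x,\ell)$, $\ell=1,\dots,L$, that it uses as follows. At time $t$ it selects an index $\ell_t$, using the whole history and any private randomization. It then draws $A_t$ afresh from $v_t(\cdot\,|X_t,\ell_t)$.

Markov policies have one rule. A controller with a clock and $L$ memory states has $L$ rules. For $K$ sets, $2^K$ rules suffice to reproduce the occupation measure and all $K$ hitting probabilities of any policy. To see this, add to the state the list of sets already hit, and apply the theorem of Derman and Strauch [3] that Markov policies reproduce all one-time state-action distributions.

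## 3 Many sets: the union bound is optimal

Given sets $B_1,\dots,B_K$, write $\overline H(v)=K^{-1}\sum_kH(v,B_k)$.

**Theorem 3.1** *(Lower bound for general families)*
Fix $\varepsilon\in(0,1)$ and an integer $L\ge1$. Both models below are finite, and their transitions do not depend on the actions.

(i) For every $T$ there are a model of horizon $T$, a number $p>0$, sets $B_1,\dots,B_K$ with $K\le c(T,\varepsilon)\ln(2L)$, and a policy $u$ with $H(u,B_k)\le p$ for all $k$, such that every mixture $v$ of policies with $L$ rules satisfies

$$\overline H(v)\ge(1-\varepsilon)Tp .$$

(ii) For every $p\in(0,1/2]$ there are a model of horizon at most $c(\varepsilon)/p$, sets $B_1,\dots,B_K$ with

$$K\le c(\varepsilon)\,p^{-2}\ln(1/p)\ln(2L),$$

and a policy $u$ with $H(u,B_k)\le p$ for all $k$, such that every mixture $v$ of policies with $L$ rules satisfies $\overline H(v)\ge1-\varepsilon$.

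The constants depend only on the indicated arguments.

We shall use two standard inequalities.

*Hypercontractivity* [11, Chapters 9 and 10]. Let $Y$ be a uniform binary string. Obtain $Y'$ by flipping its bits independently with probability $(1-\gamma)/2$, where $0\le\gamma\le1$. Then

$$E[\phi(Y)\psi(Y')]\le\|\phi\|_{1+\gamma}\|\psi\|_{1+\gamma}. \tag{3}$$

*Bounded differences* [10]. Let $Z$ be a function of $m$ independent variables that changes by at most one when a single variable is changed. Then, for $s>0$,

$$P(Z\le EZ-s)\le e^{-2s^2/m}. \tag{4}$$

**Lemma 3.1** *(Indistinguishable random walks)*
Let $T,b,L$ be positive integers, $Q=2^b$, and $0<\alpha\le1/2$. There are a finite model of horizon $T$ with uncontrolled transitions, a family of

$$K\le6\alpha^{-3}bTQ\ln(L^2/\alpha)$$

sets, and a policy $u$ that hits each set with probability at most $(1+\alpha)/Q$, such that every policy $v$ with $L$ rules satisfies

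$$\overline H(v)\ge1-(1-1/Q)^T-4\alpha T/Q. \tag{5}$$

**Proof:** Put

$$\delta=\frac{\alpha}{bT},\qquad N=\big\lceil(L^2/\alpha)^{4/\delta}\big\rceil,\qquad n=\big\lceil\alpha^{-2}\ln(N+1)\big\rceil .$$

*The model.* A letter is an element of $\{0,1\}^b$, and a word consists of $n$ letters. Let $Y_t^1,\dots,Y_t^N$ be independent random walks on the words. Each starts from the uniform distribution. At every step, each bit is flipped independently with probability $\delta/2$. Write $Y_t=(Y_t^1,\dots,Y_t^N)$.

The state $X_t$ consists of $t$ and the unordered multiset of these $N$ words. The dynamics commute with permutations of the walks. Hence the law of $X_{t+1}$ given $Y_1,\dots,Y_t$ depends only on $X_t$, and this defines the transitions. An action is a word belonging to the current multiset. The process stops after $T$ decisions.

For each position $i\le n$ and each letter $z$, let $B_{i,z}$ consist of the pairs whose action has letter $z$ in position $i$. There are $K=nQ$ such sets. Since $\ln(N+1)\le(5/\delta)\ln(L^2/\alpha)$, the stated bound on $K$ holds.

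*A policy that follows one walk.* Let $u$ draw $A_t$ from the conditional law of $Y_t^1$ given $X_1,Y_1^1,\dots,X_{t-1},Y_{t-1}^1,X_t$, with its own past actions substituted for $Y_1^1,\dots,Y_{t-1}^1$. By induction, the process $(X_t,A_t)$ has the law of $(X_t,Y_t^1)$.

At any time a given letter is uniform and is independent of the flips just made. It changes in one step with probability at most $b\delta/2$. Therefore

$$H(u,B_{i,z})\le\frac{1+(T-1)b\delta/2}{Q}\le\frac{1+\alpha}{Q}.$$

*A policy with few rules cannot follow a walk.* Let $v$ have $L$ rules. Generate all the labelled walks first, and reveal only the successive states to $v$. After $A_t$ is drawn, choose $J_t$ uniformly among the indices $j$ with $Y_t^j=A_t$. Define

$$\phi^j_{t,\ell}(Y_t)=\frac{v_t(Y_t^j\,|\,X_t,\ell)}{\#\{j':Y_t^{j'}=Y_t^j\}} .$$

These functions take values in $[0,1]$, and their sum over $j$ is one. By symmetry each has mean $1/N$. Thus $\|\phi^j_{t,\ell}\|_{1+\gamma}\le N^{-1/(1+\gamma)}$.

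Given all the walks and all earlier choices, the probability that $J_t=j$ is at most $\sum_\ell\phi^j_{t,\ell}(Y_t)$. For $s<t$, apply (3) to $Y_s$ and $Y_t$, with $\gamma=(1-\delta)^{t-s}$. This gives

$$P(J_s=J_t)\le\sum_{j,\ell,\ell'}E\big[\phi^j_{s,\ell}(Y_s)\,\phi^j_{t,\ell'}(Y_t)\big]\le L^2N^{-(1-\gamma)/(1+\gamma)} .$$

Since $(t-s)\delta\le1$, we have $1-\gamma\ge(t-s)\delta/2$. Hence

$$P(J_s=J_t)\le L^2N^{-(t-s)\delta/4}\le\alpha^{t-s}.$$

Let $R$ be the number of times $t$ at which $J_t$ repeats an earlier index. Summing over $s$ and $t$, we obtain

$$ER\le2\alpha T. \tag{6}$$

*Distinct walks hit many sets.* Fix a set $I$ of $r\ge1$ times and an injective map $j:I\to\{1,\dots,N\}$. The $rn$ letters of the words $Y_t^{j(t)}$, $t\in I$, are independent and uniform. Let $Z_{I,j}$ count the pairs (position, letter) that occur in these words. Then

$$EZ_{I,j}=n\,m(r),\qquad m(r):=Q\big(1-(1-1/Q)^r\big).$$

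Changing one letter changes $Z_{I,j}$ by at most one. By (4),

$$P\big(Z_{I,j}\le n\,m(r)-\alpha nT\big)\le e^{-2\alpha^2nT}\le(N+1)^{-2T}.$$

There are at most $(N+1)^T$ choices of $(I,j)$. The union $\mathcal E$ of these exceptional events therefore has probability at most $1/(N+1)\le\alpha$.

Outside $\mathcal E$ the estimate holds for all $(I,j)$ simultaneously. We may thus apply it to the $T-R$ times at which $J_t$ is new. The increments of $m$ are at most one, so $m(T-R)\ge m(T)-R$ and $m(T)\le T$. Consequently, the number of sets hit by $v$ is always at least

$$n\big(m(T)-R-\alpha T-T\,\mathbf 1_{\mathcal E}\big).$$

Taking expectations, using (6) and dividing by $nQ$, we obtain (5). ■

**Proof of Theorem 3.1:** Inequality (5) is preserved under mixing.

(i) Take $\alpha=\varepsilon/6$, let $Q$ be the least power of two with $Q\ge T/\alpha$, and put $p=(1+\alpha)/Q$. Then $1-(1-1/Q)^T\ge(1-\alpha)T/Q$. The right-hand side of (5) is therefore at least $(1-5\alpha)T/Q\ge(1-\varepsilon)Tp$.

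(ii) Let $Q$ be the power of two in $[2/p,4/p)$. Put $k=\lceil\ln(2/\varepsilon)\rceil$, $T=kQ$ and $\alpha=\varepsilon/(8k)$. Then $(1+\alpha)/Q\le p$, and the right-hand side of (5) is at least $1-e^{-k}-4\alpha k\ge1-\varepsilon$.

In both cases the bound on $K$ follows from Lemma 3.1. ■

**Remark 3.1** *(Sets of states)*
Part (ii) also holds for sets of states. After each decision, insert a state that records the state-action pair just used and has a single action. This doubles the horizon and adds no information to the next decision state.

## 4 Splitting in finite models

We now turn to upper bounds. For $0\le\eta<1$, define

$$\Psi_\eta(p)=\frac1{1-\eta}\int_\eta^1\min(1,p/s)\,ds,\qquad0\le p\le1. \tag{7}$$

This function is concave and nondecreasing in $p$, and $\Psi_0=\Psi$.

Throughout this section the model is finite and absorbing. For $g\in U_D$ and $D\subset\mathbf X'$, let $\theta_g(D)$ be the probability that $g$ ever visits $\mathbf X'\setminus D$. Let $\sigma_{g,D}$ be the occupation measure of $g$ strictly before the first such visit.

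**Lemma 4.1** *(Splitting close to a given policy)*
Let $\rho$ be a flow with source $\beta$ such that $\rho\ge\sigma_{g,D}$, and put $p=\theta_g(D)$. There is a step function $s\mapsto(g_s,D_s)$ on $(0,1]$, with $g_s\in U_D$, $D_s\subset D$ and $g_s=g$ on $D_s$, such that

$$\rho=\int_0^1f(g_s)\,ds,\qquad\theta_g(D_s)\le\min(1,p/s).$$

**Proof:** Write $\mathrm{ab}(\sigma)=\sum_\kappa\sigma(\kappa)\mathcal P_{\kappa\mathcal M}$ for the mass that $\sigma$ sends into $\mathcal M$. Summing (1) over $x$ shows that a flow with source $r\beta$ sends mass $r$ into $\mathcal M$.

We update a triple $(r,\rho,\sigma)$, starting from $(1,\rho,\sigma_{g,D})$, and maintain the following properties:

(a) $\rho$ is a nonnegative flow with source $r\beta$, and $r\ge0$;

(b) $0\le\sigma\le\rho$, and $\sigma$ is carried by the pairs $(x,g(x))$ with $x\in D$;

(c) $\sigma(x)\le r\beta(x)+\sigma\mathcal P(x)$ for all $x\in\mathbf X'$;

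(d) $\mathrm{ab}(\sigma)\ge r-p$.

All four hold initially. Suppose that $r>0$, and put $S=\{x:\sigma(x)>0\}$.

The powers of the transition matrix of $g$, restricted to $S$, tend to zero. Iterating (c) on $S$ therefore gives $\sigma\le r\sigma_{g,S}$. Together with (d), this yields

$$r-p\le\mathrm{ab}(\sigma)\le r\big(1-\theta_g(S)\big),$$

so that

$$\theta_g(S)\le p/r. \tag{8}$$

Choose $h\in U_D$ equal to $g$ on $S$ and satisfying $\rho(x,h(x))>0$ whenever $\rho(x)>0$. This is possible by (b). By (a) and induction on time, $h$ uses only pairs to which $\rho$ gives positive mass.

Let $\varphi=f(h)$, and let $\varphi_S$ be its restriction to the states of $S$. Take the largest $\lambda$ for which both

$$\rho'=\rho-\lambda\varphi\qquad\text{and}\qquad\sigma'=\sigma-\lambda\varphi_S$$

are nonnegative. Then $\lambda>0$. Also $\lambda\le r$, since $\mathrm{ab}(\rho')=r-\lambda$. Put $r'=r-\lambda$.

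We check the four properties for $(r',\rho',\sigma')$. Property (a) is immediate. For (b), note that $\rho$ and $\sigma$ decrease by the same amount on $S$, and that $\sigma'=0$ elsewhere. Property (c) is trivial outside $S$. On $S$ it follows from

$$\varphi(x)=\beta(x)+\varphi\mathcal P(x)\ge\beta(x)+\varphi_S\mathcal P(x).$$

Finally, (d) follows from $\mathrm{ab}(\varphi_S)\le\mathrm{ab}(\varphi)=1$.

Set $(g_s,D_s)=(h,S)$ for $r'<s\le r$. By (8), $\theta_g(D_s)\le p/s$.

Each update removes a point from the support of $\rho$ or of $\sigma$. Hence $r=0$ after finitely many updates. The remaining flow then has zero source. It must vanish, since otherwise it would be an invariant measure on $\mathbf X'$ for some stationary policy, contrary to absorption. ■

**Lemma 4.2** *(Finitely many sets)*
Let $u$ be a policy, let $B_1,\dots,B_K\subset\mathcal K'$, and put $p_k=H(u,B_k)$.

(i) There is $\hat q\in\mathcal U$ with $f(\hat q)=f(u)$ and $H(\hat q,B_k)\le\sum_{l=k}^K\Psi(p_l)$ for all $k$.

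(ii) If $K=1$ and $0\le\eta<1$, there is $\hat q\in\mathcal U$ with $f(\hat q)\le f(u)/(1-\eta)$ and $H(\hat q,B_1)\le\Psi_\eta(p_1)$.

**Proof:** (i) We use induction on $K$. The case $K=0$ was recalled in Section 2.

Modify the model so that every pair in $B_K$ leads directly to $\mathcal M$, and mark quantities in the modified model by a tilde. Then $\tilde H(u,B_k)\le p_k$ and $\tilde f(u;B_K)=p_K$. The induction hypothesis, applied to the modified model, gives probabilities $\pi(g)$ such that

$$\sum_g\pi(g)\tilde f(g)=\tilde f(u),\qquad\sum_g\pi(g)\tilde H(g,B_k)\le\sum_{l=k}^{K-1}\Psi(p_l)\quad(k<K). \tag{9}$$

Consider $\kappa=(x,a)\in B_K$ with $\tilde f(u;\kappa)>0$. In the original model, condition on the event that $u$ first hits $B_K$ at $\kappa$. Let $\tau_\kappa$ be the conditional expected occupation measure from that time on, including that time. It is a flow whose source is the unit mass at $x$.

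For $g$ with $\pi(g)>0$, put

$$D^g=\{x:(x,g(x))\notin B_K\},\qquad\rho^g=\sigma_{g,D^g}+\sum_{\kappa\in B_K}\tilde f(g;\kappa)\,\tau_\kappa .$$

By (9), every $\tau_\kappa$ with a nonzero coefficient is defined. The sum restarts exactly the mass that was stopped on leaving $D^g$, so $\rho^g$ is a flow with source $\beta$.

The measure $\sigma_{g,D^g}$ is the restriction of $\tilde f(g)$ to the complement of $B_K$, and $p^g:=\theta_g(D^g)=\tilde f(g;B_K)$. Hence (9) gives

$$\sum_g\pi(g)\rho^g=f(u),\qquad\sum_g\pi(g)p^g=p_K .$$

Apply Lemma 4.1 to each $\rho^g$. Let $q$ be the law of $g_s$, where $g$ has law $\pi$ and $s$ is independent and uniform on $(0,1]$. Then $f(\hat q)=f(u)$.

While $g_s$ remains in $D_s$, it avoids $B_K$ and behaves as $g$ does in the modified model. Therefore

$$H(g_s,B_K)\le\min(1,p^g/s),$$

$$H(g_s,B_k)\le\tilde H(g,B_k)+\min(1,p^g/s)\qquad(k<K).$$

By concavity, the mean of $\min(1,p^g/s)$ is at most $\Psi(p_K)$. Together with (9), this completes the induction.

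(ii) Use the same construction, with $s$ uniform on $(\eta,1]$. ■

## 5 Countable models: one set and nested sets

The set of occupation measures of an absorbing MDP need not be compact [14]. We shall use only the compactness of $U_D$.

**Theorem 5.1** *(Completeness with bounds on hitting probabilities)*
Let $u$ be a transient policy in the model of Section 2.

(i) For every open $B$ and every $\eta\in[0,1)$, there is $\hat q\in\mathcal U$ with

$$f(\hat q)\le\frac{f(u)}{1-\eta},\qquad H(\hat q,B)\le\Psi_\eta\big(H(u,B)\big).$$

(ii) For every sequence of open sets $B_1,B_2,\dots$, there is $\hat q\in\mathcal U$ with $f(\hat q)\le f(u)$ and

$$H(\hat q,B_k)\le\sum_{l\ge k}\Psi\big(H(u,B_l)\big)\qquad\text{for all }k.$$

(iii) For every family $\mathcal B$ of open sets that is totally ordered by inclusion, there is $\hat q\in\mathcal U$ with $f(\hat q)\le f(u)$ and

$$H(\hat q,B)\le4\Psi\big(H(u,B)\big)\qquad\text{for all }B\in\mathcal B.$$

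(iv) If the MDP is absorbing, then $f(\hat q)=f(u)$ in (ii), in (iii), and in (i) with $\eta=0$.

**Proof:** We begin with (ii). Choose finite sets $F_n\uparrow\mathbf X'$. For $x\in F_n$, partition $\mathsf A(x)$ into finitely many nonempty Borel cells $\Gamma$ of diameter at most $1/n$. Arrange that, for each $k\le n$, the set $\{x\}\times\Gamma$ is either contained in $B_k$ or disjoint from it. Pick a point $a_\Gamma$ in each cell.

Define a finite absorbing model with states $F_n$, the cells as actions, and transitions

$$\mathcal P^n_{x\Gamma y}=(1-1/n)\inf_{a\in\Gamma}\mathcal P_{xay},\qquad y\in F_n.$$

The remaining probability goes to $\mathcal M$. Initial mass outside $F_n$ is placed on an extra state that leads directly to $\mathcal M$.

In this model, let $u^n$ privately draw actions according to $u$ and play the cells that contain them. Conditioning on the states and cells observed turns $u^n$ into an ordinary policy. Since $\mathcal P^n_{x\Gamma y}\le\mathcal P_{xay}$ for $a\in\Gamma$, the privately simulated process is the original one with additional killing. Hence

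$$f^n(u^n;x,\Gamma)\le f(u;\{x\}\times\Gamma),\qquad H^n(u^n,B_k)\le H(u,B_k)\quad(k\le n). \tag{10}$$

Apply Lemma 4.2(i) to $u^n$ and $B_1,\dots,B_n$. Replace each cell by its point $a_\Gamma$, and fix arbitrary actions outside $F_n$. This gives a probability $q_n$ on $U_D$. Along a subsequence, $q_n$ converges weakly to some $q$.

Fix a finite set $F\subset\mathbf X'$ and an integer $T$. Let $z(g)$ be the probability that $g$ hits $B_k$ by time $T$ and before leaving $F$. This is a finite sum of continuous nonnegative path probabilities multiplied by indicators of open sets. It is therefore lower semicontinuous in $g$.

By uniform continuity, $\mathcal P^n_{x\Gamma y}-\mathcal P_{xa_\Gamma y}\to0$ uniformly over the cells and over $x,y\in F$. Thus $z$ differs from its counterpart in the $n$th model by $o(1)$, uniformly on the support of $q_n$. From (10) and Lemma 4.2 we obtain

$$\int z\,dq\le\liminf_n\int z\,dq_n\le\sum_{l\ge k}\Psi\big(H(u,B_l)\big).$$

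Letting $F\uparrow\mathbf X'$ and $T\to\infty$ proves the bound on $H(\hat q,B_k)$.

Next, let $c\ge0$ be continuous and vanish outside a single state $x$. Apply the same argument to the expected cost accumulated by time $T$ and before leaving $F$. It gives

$$\int c\,df(\hat q)\le\lim_n\sum_\Gamma c(x,a_\Gamma)f(u;\{x\}\times\Gamma)=\int c\,df(u).$$

Since $x$ and $c$ are arbitrary, $f(\hat q)\le f(u)$.

(i) The same proof applies, with Lemma 4.2(ii) in place of Lemma 4.2(i).

(iii) Let $B_k$ be the union of all $B\in\mathcal B$ with $H(u,B)\le2^{1-k}$. If it is nonempty, it is the union of an increasing sequence of such sets, because $\mathcal K'$ is separable and metrizable. Thus $B_k$ is open and $H(u,B_k)\le2^{1-k}$.

Apply (ii) to these sets. If $B\in\mathcal B$ and $2^{-k}<H(u,B)\le2^{1-k}$, then

$$H(\hat q,B)\le\sum_{l\ge k}\Psi(2^{1-l})=4\Psi(2^{-k})\le4\Psi\big(H(u,B)\big).$$

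If $H(u,B)=0$, the first inequality holds for every $k$, so $H(\hat q,B)=0$.

(iv) The difference $\Delta=f(u)-f(\hat q)$ is a finite nonnegative flow with zero source. Suppose that $\Delta(x)>0$ for some $x$, and let $w$ be a stationary policy obtained by disintegrating $\Delta$. The state marginal of $\Delta$ is finite and invariant under $w$. Hence $w$ never reaches $\mathcal M$ from $x$.

Since $f(u;x)>0$, the policy $u$ is at $x$ with positive probability at some time $t$. Following $u$ until time $t$ and $w$ afterwards then gives infinite expected lifetime. This contradicts absorption. ■

Part (iii) applies to the level sets of any function of the state, such as a queue length. In an absorbing MDP, one mixed stationary-deterministic policy therefore retains all total costs of $u$ and controls the entire tail of the maximal queue length. If that tail decays exponentially under $u$, it decays at least at the same exponential rate under the mixed policy.

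## 6 The exact price for one set

**Theorem 6.1** *(Sharpness)*
Fix $p\in(0,1)$, $\eta\in[0,1)$ and $\varepsilon>0$. There are a finite model of finite horizon, with uncontrolled transitions and at most two actions per state, a cost $c\ge0$, a set $B$, and a policy $u$ with $H(u,B)=p$, such that:

(i) every mixed Markov policy $v$ with $C(v)\le C(u)/(1-\eta)$ has $H(v,B)\ge\Psi_\eta(p)-\varepsilon$;

(ii) if $\eta=0$, every Markov policy $w$ with $f(w)=f(u)$ has $H(w,B)\ge1-\varepsilon$.

**Proof:** Put $\theta=\min(1,p/\eta)$, with $\theta=1$ when $\eta=0$. For $T\ge2$, define

$$G_0=0,\qquad G_t=p\,(\theta/p)^{(t-1)/(T-1)},\quad1\le t\le T.$$

Let $\zeta\in\{1,\dots,T,\infty\}$ be a random time with $P(\zeta\le t)=G_t$. The state at time $t\le T$ is $(t,\mathbf 1\{\zeta\le t\})$. These states form a Markov chain, which stops after time $T$.

In state $(t,0)$ there is one action, of cost zero. In state $(t,1)$ the controller either *risks*, at cost zero, or *pays* $c_t=1-G_{t-1}/G_t$. Let $B$ consist of the pairs in which it risks.

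(i) For $g\in U_D$, let $s$ be the last time at which $g$ prescribes risking, with $s=0$ if there is none. Then

$$H(g,B)=G_s,\qquad C(g)\ge\sum_{t>s}G_tc_t=\theta-G_s .$$

The state contains the time, so a Markov policy can make all its random choices in advance. It is therefore a mixture of such policies $g$. Consequently every mixed Markov policy $v$ satisfies

$$C(v)+H(v,B)\ge\theta. \tag{11}$$

Let $u$ always risk if $\zeta=1$, and never risk otherwise. Then $H(u,B)=p$, and

$$C(u)=\sum_{t=1}^T(G_t-p)c_t=\theta-p-p(T-1)\Big(1-(p/\theta)^{1/(T-1)}\Big).$$

As $T\to\infty$,

$$C(u)\longrightarrow\theta-p-p\ln(\theta/p). \tag{12}$$

By (11), the cost constraint implies

$$H(v,B)\ge\theta-\frac{C(u)}{1-\eta}\longrightarrow\frac{p+p\ln(\theta/p)-\eta\theta}{1-\eta}=\Psi_\eta(p).$$

It remains to take $T$ large.

(ii) Here $\theta=1$. A Markov policy with the occupation measure of $u$ must risk in state $(t,1)$ with probability $p/G_t\ge p$, independently at different times. For $k<T$, this gives

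$$H(w,B)\ge G_{T-k}\big(1-(1-p)^k\big).$$

For fixed $k$, we have $G_{T-k}\to1$ as $T\to\infty$. Choose first $k$ and then $T$ large. ■

**Corollary 6.1** *(A penalty that is paid once)*
Let $c\ge0$ be measurable, $\lambda\ge0$, and $B$ open. For every transient policy $u$, there is $g\in U_D$ with

$$C(g)+\lambda H(g,B)\le\frac e{e-1}\big(C(u)+\lambda H(u,B)\big).$$

No smaller constant is valid for all finite absorbing models, even if mixed Markov policies are allowed in place of $g$.

**Proof:** Apply Theorem 5.1(i) with $\eta=1/e$. By (7), $\Psi_{1/e}(p)\le ep/(e-1)$. The inequality therefore holds for a mixture, and hence for at least one $g\in U_D$.

For sharpness, take $\lambda=1$, $p=1/e$ and $\theta=1$ in the example above. By (11), every mixed Markov policy has value at least one. By (12), the value of $u$ tends to $1-1/e$. ■

**Remark 6.1** *(The critical number of sets)*
Our bounds are exact for one set, and exact in terms of the horizon for arbitrary families. They are not exact in terms of the number of sets.

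Suppose that a transient policy hits each of $K$ open sets with probability at most $p$. If $K\le1/(6p)$, then Theorem 5.1(i), applied to their union, keeps every hitting probability below $1/2$. By Theorem 3.1(ii), this can fail with $K=O(p^{-2}\ln(1/p))$. We have not determined the threshold between these two orders, nor the best constant in Theorem 5.1(iii).
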